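# The Memory Cost of Degree Normalisation in Temporal Network Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Li's embedding method ATNMF maintains a rank-$k$ approximation of the normalised adjacency matrix of a temporal network in $O(nk)$ numbers, with an additive error bound that accumulates over events. We determine, up to logarithmic factors, how far any one-pass method can improve such a guarantee. Let the network have at most $n$ nodes, nonnegative integer weights and degrees at most $\Delta$, where $12\le k\le n\le\Delta$. For every $\varepsilon>0$, coming within a factor $1+\varepsilon$ of the optimal squared Frobenius error takes

$$\widetilde\Theta\Big(n\cdot\min\Big\{n,\ k+\sqrt{k\Delta/\varepsilon}+\big(k^2\Delta^2/(n\varepsilon)\big)^{1/3}\Big\}\Big)$$

bits in the worst case. For simple graphs and fixed $k,\varepsilon$ this is $\widetilde\Theta(n^{3/2})$, whereas nearly linear memory suffices for the unnormalised adjacency matrix. The lower bound uses only insertions, and the matching algorithm also allows deletions. For the truncated logarithm that NetMF factorises, with a fixed filter that gives positive weight to one-step walks, every finite approximation ratio requires $\Omega(n^2)$ bits.

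# Chapter 1: Introduction

Spectral embedding methods represent a network by a few eigenpairs of its normalised adjacency matrix (NAM) $S=D^{-1/2}AD^{-1/2}$, where $A$ is the adjacency matrix and $D$ the degree matrix. NetMF [2] is a prominent example. For networks given as a stream of events, Li [1] proposed ATNMF, which updates a rank-$k$ approximation $\widehat S_t$ in the manner of Zha and Simon [3]. Its analysis rests on the recursion

$$\|S_{t+1}-\widehat S_{t+1}\|_F\le\beta_t^2\,\|S_t-\widehat S_t\|_F+B_t$$

[1, Theorems 6 and 7], where $\beta_t$ reflects the change of degrees and $B_t$ the size of the event.

## 1.1 Motivation

The natural improvement would compare the error with the best rank-$k$ error of the current network, whatever its history. For $A$ itself this is possible in nearly linear memory [4, 5], because an event is a fixed linear update of $A$.

Normalisation changes the problem. The importance of an edge in $S$ depends on the final degrees of its endpoints, which are unknown when the edge arrives. Later events can raise most degrees and leave a small, old part of the network dominant. We ask how much memory this uncertainty costs.

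## 1.2 Contributions and Structure

Let $\tau_k(S)$ be the least value of $\|S-B\|_F^2$ over matrices $B$ of rank at most $k$. A *$(k,\varepsilon)$-tracker* reads the events once and, with probability at least $2/3$, returns such a $B$ with $\|S-B\|_F^2\le(1+\varepsilon)\tau_k(S)$. Section 2.1 gives the full model.

**Theorem 1** (Memory–Accuracy Trade-off)**.** *Let $12\le k\le n\le\Delta$ and $\varepsilon>0$, with $n$ larger than an absolute constant. Consider networks with at most $n$ nodes, nonnegative integer weights and degrees at most $\Delta$. Put*

$$\boxed{q_*=\min\Big\{n,\ k+\sqrt{\frac{k\Delta}{\varepsilon}}+\Big(\frac{k^2\Delta^2}{n\varepsilon}\Big)^{1/3}\Big\}.}$$

*(i) Every $(k,\varepsilon)$-tracker uses $\Omega(nq_*)$ bits. This holds even if every event adds one to a weight and the network is always connected. If $\Delta=n$, it holds for simple graphs.*

*(ii) Some $(k,\varepsilon)$-tracker uses $O(nq_*\sqrt{\log n}\,\log\Delta)$ bits and allows both insertions and deletions.*

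For simple graphs and $k/n\le\varepsilon\le n/k$, the answer is $n^{3/2}\sqrt{k/\varepsilon}$ up to logarithmic factors. This is the geometric mean of $n^2$ and the classical rate $nk/\varepsilon$. Once repeated contacts allow $\Delta\ge n^2/k$, constant-factor accuracy needs $\Omega(n^2)$ bits.

**Corollary 1** (The Memory Budget of ATNMF)**.** *Let $12\le k=o(n/\log n)$ and $n\le\Delta\le n^{O(1)}$. With $O(nk)$ words of $O(\log n)$ bits, the best worst-case ratio $\|S-B\|_F/\sqrt{\tau_k(S)}$ is $\Delta/\sqrt{nk}$ up to logarithmic factors. For simple graphs it lies between $\Omega(\sqrt{n/k}/\log n)$ and $O(\sqrt{n/k})$.*

Thus a constant ratio is out of reach for every update rule with the online memory of ATNMF, unless $k$ is nearly linear in $n$.

Chapter 2 presents the model, earlier work and tools. Chapter 3 proves the lower bounds, including one for the logged DeepWalk matrix (Theorem 3). Chapter 4 gives the matching algorithm, and Chapter 5 concludes.

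# Chapter 2: Background

In this chapter, we fix the model and collect the known results used later.

## 2.1 Event Model and Notation

Nodes have labels in $[n]$. An event changes the weight of one undirected edge by an integer, and a node arrives with its first edge. Weights stay nonnegative and degrees stay at most $\Delta$. Labels of degree zero have zero rows in $S$.

The stream is fixed independently of the algorithm's random choices, and the output is requested at its end. *Memory* means all bits kept between events, including any copy of the network kept for restarts. The lower bounds allow free randomness and unlimited computation.

We write $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for singular values and $\operatorname{sym}X=(X+X^\top)/2$. For symmetric $X$, the truncation $[X]_k$ keeps $k$ eigenvalues of largest modulus, so it attains $\tau_k(X)$. The letters $c,C$ denote positive absolute constants that may change between lines.

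We use the unitarily invariant norm $\|X\|_{(k)}=(\sum_{i\le k}\sigma_i(X)^2)^{1/2}$. It is at most $\min\{\sqrt k\|X\|_2,\|X\|_F\}$. For a positive integer $t$, von Neumann's trace inequality gives

$$|\langle N,X\rangle|\le\sqrt t\,\|N\|_{(k)}\|X\|_F\qquad\text{if }\operatorname{rank}X\le tk.\tag{2.1}$$

Let $W,N$ be symmetric and $B=[W+N]_k$. Expanding $\|W+N-B\|_F^2\le\|W+N-[W]_k\|_F^2$ gives

$$\|W-B\|_F^2-\tau_k(W)\le2\langle N,B-[W]_k\rangle.\tag{2.2}$$

Since $\|B-[W]_k\|_F\le\|W-B\|_F+\sqrt{\tau_k(W)}$, it follows that

$$\|W-B\|_F\le\sqrt{\tau_k(W)}+2\sqrt2\,\|N\|_{(k)}.\tag{2.3}$$

## 2.2 Earlier Work

For a matrix receiving additive updates and $\varepsilon\le1$, one-pass rank-$k$ approximation needs $\Omega(nk/\varepsilon)$ bits in the usual parameter range [4, 6]. It is possible in $O(nk/\varepsilon+\operatorname{poly}(k/\varepsilon))$ words [5]. These algorithms would apply to $S$ if the final degrees were known beforehand.

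Streaming spectral sparsifiers [7] approximate $S$ to additive spectral error $\delta$ in $\widetilde O(n/\delta^2)$ space. The low-rank algorithms for entrywise-transformed matrices in [8, 9] also have an additive error term. Incremental SVD is known to fail on adversarial inputs [10], and a posteriori bounds for it appear in [11], but these results concern a particular update rule. To our knowledge, the one-pass complexity of relative-error approximation of $S$ has not been determined before.

## 2.3 Tools

**Fact 1** (Index bound, see [12])**.** *Alice holds $N$ independent uniform signs and sends one message to Bob, who holds an independent uniform index. They may share randomness. If Bob finds the indexed sign with probability at least $0.55$, the message has $\Omega(N)$ bits.*

**Fact 2** ([13, Theorem 4.4.5])**.** *A uniform $Z\in\{\pm1\}^{d\times d}$ satisfies $\|Z\|_2^2\le Cd$ with probability at least $0.99$.*

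**Fact 3** (Cohen, Nelson and Woodruff [14])**.** *Put $\rho_r(X)^2=\|X\|_2^2+\|X\|_F^2/r$. There is an absolute integer $C_0\ge1$ with the following property. Let $r\ge1$ and $q\ge C_0r$ be integers, let $\Psi$ be uniform in $\{\pm q^{-1/2}\}^{n\times q}$, and fix $X,X'$ with $n$ rows. With probability at least $1-2^{-r}/100$,*

$$\|X^\top(\Psi\Psi^\top-I)X'\|_2\le\tfrac16\sqrt{C_0r/q}\ \rho_r(X)\rho_r(X').$$

This is their Theorem 1 for subgaussian matrices, with the accuracy and failure probability substituted.

**Fact 4** (Clarkson and Woodruff [4, Section 4])**.** *For independent random sign matrices $\Phi_1,\Phi_2$ of suitable widths $O(k)$ and fixed $H$, the matrix $\widehat H=H\Phi_1(\Phi_2^\top H\Phi_1)^+\Phi_2^\top H$ satisfies $\|H-\widehat H\|_F^2\le C\tau_k(H)$ with probability at least $0.99$.*

**Fact 5** (CountSketch [15])**.** *Let $\Gamma$ add the entries of a matrix, with four-wise independent signs, into $m$ pairwise independent uniform buckets. For fixed $X,X'$,*

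$$\mathbb E\big(\langle\Gamma X,\Gamma X'\rangle-\langle X,X'\rangle\big)^2\le2\|X\|_F^2\|X'\|_F^2/m.$$

# Chapter 3: Lower Bounds for Event Based Updates

In this chapter, we prove Theorem 1(i). Alice encodes signs in a network, runs the tracker and sends its memory to Bob. Bob raises almost all degrees, so that a good approximation must reveal the part he leaves untouched.

The encoding is a 2-lift [16]. For small $\varepsilon$ we also attach a large known component to the unknown signs, an idea from [4, 6].

## 3.1 Accuracy on Separated Eigenspaces

**Lemma 1.** *Let $S$ be symmetric, $\operatorname{rank}B\le k<n$ and $\|S-B\|_F^2\le\tau_k(S)+e$. Let $Q$ project onto a span of eigenvectors of $S^2$ whose eigenvalues are positive and at least $2\sigma_{k+1}(S)^2$. Then $\|Q(S-B)\|_F^2\le2e$.*

*Proof.* We may enlarge $Q$ to the projector onto all such eigenvectors. Let $\Pi$ be a rank-$k$ orthogonal projector with $B\Pi=B$. Take an orthonormal eigenbasis $p_i$ of $S$, ordered by $\sigma_i=\sigma_i(S)$, and put $t_i=\|(I-\Pi)p_i\|^2$. Then $\sum_{i>k}(1-t_i)=\sum_{i\le k}t_i$, so

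$$\begin{aligned}e_1:=\|S(I-\Pi)\|_F^2-\tau_k(S)&=\sum_{i\le k}\sigma_i^2t_i-\sum_{i>k}\sigma_i^2(1-t_i)\\&\ge\sum_{i\le k}(\sigma_i^2-\sigma_{k+1}^2)t_i\ \ge\ \tfrac12\|QS(I-\Pi)\|_F^2.\end{aligned}$$

The summands in $S-B=S(I-\Pi)+(S\Pi-B)$ have orthogonal row spaces. Hence $\|S\Pi-B\|_F^2\le e-e_1$, and $\|Q(S-B)\|_F^2\le2e_1+(e-e_1)\le2e$. □

## 3.2 The Hard Networks

Put $s=\lfloor(k-4)/8\rfloor\ge k/20$. Let $d$ be a positive multiple of $s$ with $d\le n/200$.

**Alice's events.** There are $\lfloor n/(16d)\rfloor$ blocks. Each has left nodes $u_i^\pm$ and right nodes $v_j^\pm$ for $i,j\in[d]$, and an independent uniform sign matrix $Z\in\{\pm1\}^{d\times d}$. Alice first joins a root to every block node. In each block she then inserts

$$u_i^+v_j^+,\ u_i^-v_j^-\quad\text{if }Z_{ij}=1,\qquad\qquad u_i^+v_j^-,\ u_i^-v_j^+\quad\text{if }Z_{ij}=-1.$$

This encodes at least $nd/32$ signs on at most $n/4$ block nodes, each of degree $d+1$.

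**Bob's events.** Bob's index is an entry $(i_0,j_0)$ of one block, whose matrix we call $Z$. Split $[d]$ into fixed groups of size $s$, and let $\mathcal I$ be the group containing $i_0$. There are two variants.

- *Wide query.* Set $\mathcal J=[d]$. Bob attaches $a=d/s$ new leaves to each $u_i^\pm$ with $i\in\mathcal I$.
- *Narrow query.* Let $\mathcal J$ be the group containing $j_0$. No leaves are added.

Call the nodes $u_i^\pm$ ($i\in\mathcal I$) and $v_j^\pm$ ($j\in\mathcal J$) of this block *active*, and all other block nodes *muted*. In both variants, Bob adds $\lfloor n/4\rfloor$ hubs and joins each to every muted node with weight $\lfloor\Delta/n\rfloor$, one unit at a time.

The network stays connected, has at most $n$ nodes and has degrees at most $\Delta$. It is simple when $\Delta=n$. Active degrees lie in $[d,3d]$, and all muted nodes have the same degree, which is at least $\Delta/16$.

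**Lemma 2** (Small Tails)**.** *After a wide query, $\tau_{4s+4}(S)\le128d/\Delta$. After a narrow query, $\tau_k(S)\le64nd/\Delta^2$.*

*Proof.* Zero the rows and columns of the root, the hubs and the active left nodes. The hub rows are identical, so this changes $S$ by a matrix of rank at most $4s+4$. The entries between muted nodes have total square at most $(n/4)d(16/\Delta)^2=64nd/\Delta^2$.

After a wide query, the only other remaining entries join active right nodes to muted nodes. Their total square is at most $4d^2\cdot16/(d\Delta)=64d/\Delta$. The first claim follows from $n\le\Delta$.

After a narrow query, zero the rows and columns of the active right nodes as well. The total change has rank at most $8s+4\le k$. □

## 3.3 Lower Bound for the Normalised Adjacency Matrix

**Theorem 2** (Recovering the Signs)**.** *For $d$ as above, a $(k,\varepsilon)$-tracker needs $\Omega(nd)$ bits in each of the following cases:*

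*(i) $d\le c\min\{n,\sqrt{k\Delta/\varepsilon}\}$;*

*(ii) $\varepsilon\ge1$ and $d\le c\,(k^2\Delta^2/(n\varepsilon))^{1/3}$.*

*Proof.* In the queried block, put $x_i=(e_{u_i^+}-e_{u_i^-})/\sqrt2$ and $y_j=(e_{v_j^+}-e_{v_j^-})/\sqrt2$. For $(i,j)\in\mathcal I\times\mathcal J$ we have $x_i^\top Sy_j=\alpha Z_{ij}$, where $\alpha\ge1/(3d)$.

Bob estimates $Z_{ij}$ by the sign of $x_i^\top By_j$. With $\Pi_{\mathcal I}=\sum_{i\in\mathcal I}x_ix_i^\top$, the fraction of wrong estimates in $\mathcal I\times\mathcal J$ satisfies

$$\phi\le\frac{9d^2}{s|\mathcal J|}\,\|\Pi_{\mathcal I}(S-B)\|_F^2.\tag{3.1}$$

With probability at least $0.6$, the tracker succeeds and $\|Z\|_2^2\le Cd$. We show that then $\phi\le0.05$. Given the stream and the tracker's coins, $(i_0,j_0)$ is uniform in $\mathcal I\times\mathcal J$. Bob therefore succeeds with probability at least $0.57$, and Fact 1 gives the theorem.

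*Case (ii).* Use the narrow query. Lemma 2 and (3.1) give

$$\phi\le\frac{9d^2}{s^2}\cdot2\varepsilon\cdot\frac{64nd}{\Delta^2}\le0.05$$

for small enough $c$.

*Case (i).* Use the wide query. For $i\in\mathcal I$, let $z_i$ equal $(2a)^{-1/2}$ on the leaves of $u_i^+$, its negative on the leaves of $u_i^-$, and zero elsewhere.

The root and the hubs treat both members of every pair equally. So the span of the $x_i$, $y_j$ and $z_i$ is invariant under $S$. On this span, with the $x_i$ listed first, $S$ acts as

$$\begin{pmatrix}0&K\\K^\top&0\end{pmatrix},\qquad K=\begin{pmatrix}\alpha Z_{\mathcal I}&\sqrt\theta\,I_s\\ \beta Z_{\mathcal I^c}&0\end{pmatrix}.$$

Here the subscripts of $Z$ select rows, $\beta^2\le16/(d\Delta)$, and $\theta=a/(d+1+a)\ge1/(3s)$.

Identify the row coordinates of $K$ with the vectors $x_i$. Then

$$KK^\top\succeq\theta\,\Pi_{\mathcal I},\qquad\sigma_{s+1}(K)^2\le\beta^2\|Z\|_2^2\le C/\Delta.$$

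Let $Q$ project onto the leading $s$ left singular vectors of $K$. These are eigenvectors of $S^2$ with eigenvalues at least $\theta$. Compressing the first inequality by $I-Q$ gives

$$\gamma^2:=\|\Pi_{\mathcal I}(I-Q)\|_2^2\le\sigma_{s+1}(K)^2/\theta\le Cs/\Delta.$$

Since $k\ge8s+4$ and $d\le\Delta/200$, Lemma 2 gives

$$\sigma_{k+1}(S)^2\le\frac{\tau_{4s+4}(S)}{4s}\le\frac{32d}{s\Delta}\le\frac\theta2.$$

Thus Lemma 1 applies with $e=\varepsilon\tau_k(S)$. Using $\gamma\le1$, we obtain

$$\|\Pi_{\mathcal I}(S-B)\|_F^2\le2\|Q(S-B)\|_F^2+2\gamma^2\|S-B\|_F^2\le(6\varepsilon+2\gamma^2)\,\tau_k(S).$$

By (3.1) and Lemma 2, $\phi\le C\big(\varepsilon d^2/(k\Delta)+d^2/\Delta^2\big)$. This is at most $0.05$ for small enough $c$. □

*Proof of Theorem 1(i).* First let Alice insert a root joined to $\lfloor k/2\rfloor-1$ left nodes and $\lfloor n/2\rfloor$ right nodes, followed by a uniformly random bipartite graph between the two sides. The network has a vertex cover of size at most $k/2$, so $\operatorname{rank}S\le k$. A successful tracker returns $S$ exactly, and Fact 1 gives $\Omega(nk)$ bits.

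Put $x=\sqrt{k\Delta/\varepsilon}$ and $y=(k^2\Delta^2/(n\varepsilon))^{1/3}$. If $c\min\{n,x\}\ge s$, round it down to a multiple $d$ of $s$, losing at most a factor two. Theorem 2(i) then gives $\Omega(n\min\{n,x\})$. Otherwise this bound follows from $\Omega(nk)$.

For $\varepsilon\ge1$, Theorem 2(ii) gives $\Omega(n\min\{n,y\})$ in the same way. For $\varepsilon<1$, the identity $y^3=\varepsilon x^4/n$ shows that $\min\{n,y\}\le\min\{n,x\}$. The largest of the three bounds is $\Omega(nq_*)$. □

## 3.4 Lower Bound for the Logged DeepWalk Matrix

Let $P=D^{-1}A$, let $\operatorname{vol}$ be the sum of the degrees, and let $b\ge1$ be the number of negative samples. For filter weights $w_r\ge0$ summing to one, the target of [1, 2] is

$$L=\log^\circ\max(M,1),\qquad M=\frac{\operatorname{vol}}b\sum_{r=1}^Tw_rP^rD^{-1},$$

where the maximum and logarithm act entrywise. The truncation lets Bob remove the entries between muted nodes altogether.

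**Theorem 3** (No Finite Ratio in Subquadratic Memory)**.** *Let $w_1>0$, $n\ge Cb/w_1^2$, $k\ge10$ and $\rho<\infty$. Suppose that a one-pass algorithm returns, with probability at least $2/3$, a matrix $B$ with*

$$\|L-B\|_F\le\rho\sqrt{\tau_k(L)}+\tfrac12.$$

*Then it uses $\Omega((w_1n/b)^2)$ bits, even on connected simple graphs built by insertions.*

*Proof.* Put $h=2\lfloor n/4\rfloor$ and $d_0=d+1=\lfloor w_1h/(100b)\rfloor$, so that $d_0\ge4/w_1$. Alice builds the root and one block as in Section 3.2.

Bob must decide whether $u=u_{i_0}^+$ and $v=v_{j_0}^+$ are adjacent. Call the other block nodes muted. He adds $h-1$ hubs and joins each to every muted node. He then places a complete bipartite graph $K_{h/2,h/2}$ on the hubs and the root.

Now $u,v$ have degree $d_0$, muted nodes have degree at least $h$, and all other nodes have degree at least $h/2$. The volume does not depend on $Z$, and $h^2/2\le\operatorname{vol}\le h^2/2+12dh$.

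For $r\ge1$, every entry of $P^r$ is at most $1/d_0$. By reversibility, $P^r(x,z)\le1/h$ whenever $x$ is muted and $z\in\{u,v\}$. For muted $x,y$ we have $P(x,y)\le1/h$. For $r\ge2$, summing over the penultimate node gives $P^r(x,y)\le2/h+2/(hd_0)$. Therefore

$$M_{xy}\le\Big(1+\frac{24d}h\Big)\Big(1-\frac{w_1}2+\frac1{d_0}\Big)\le\Big(1+\frac{w_1}4\Big)\Big(1-\frac{w_1}4\Big)<1.$$

So $L$ vanishes between muted nodes. The remaining nodes have at most five distinct rows: those of $u$, $v$, the root and the two classes of hubs. As $L$ is symmetric, its rank is at most $10$. Hence $|L_{uv}-B_{uv}|\le1/2$ on success.

Put $\mu=w_1\operatorname{vol}/(bd_0^2)\ge4$. If $u,v$ are adjacent, then $M_{uv}\ge\mu$. If they are not, every neighbour of $v$ has degree at least $h/2$. Then $P^r(u,v)\le2/h$ for all $r\ge1$, and $M_{uv}\le2\operatorname{vol}/(bhd_0)\le\mu/4$.

The two ranges of $L_{uv}$ are separated by $\log4>1$, so Bob learns $Z_{i_0j_0}$. Fact 1 gives $\Omega(d^2)$ bits. □

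# Chapter 4: A Matching Algorithm

In this chapter, we prove Theorem 1(ii). Like ATNMF, the algorithm has an online stage and an offline stage. Throughout, $\tau=\tau_k(S)$.

**Theorem 4** (Error Bound for a Given Budget)**.** *Let $k\ge1$ and $4C_0k\le q\le n\le\Delta$. There is a one-pass algorithm using $O(nq\log\Delta)$ bits and $O(q)$ word operations per event which, with probability at least $0.9$, returns a symmetric $B$ of rank at most $k$ with*

$$\boxed{\|S-B\|_F^2\le\Big(1+C\,\frac{k\Delta\log(q/k)}{q^2}+C\,\frac{k^2\Delta^2}{nq^3}\Big)\,\tau.}$$

## 4.1 Online Update

Draw independent uniform $\Omega,\Psi,\Xi\in\{\pm q^{-1/2}\}^{n\times q}$. Independently, draw $\Phi_1,\Phi_2$ as in Fact 4 and a CountSketch $\Gamma$ with between $nq$ and $2nq$ buckets. Fix a prime $p\in(\Delta,2\Delta]$. Besides these random objects, we maintain:

- the degrees;
- the sketches $A\Omega$, $A\Psi$, $A\Xi$, $A\Phi_1$, $A\Phi_2$ and $\Gamma A$;
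- the sums $\sum_jA_{ij}j^t\bmod p$, for $i\in[n]$ and $0\le t<2q$.

Apart from the factor $q^{-1/2}$, these are $O(nq)$ integers of $O(\log\Delta)$ bits. An event changes $O(q)$ of them.

A row of degree at most $q$ has at most $q$ nonzero entries. Its power sums determine it, because any $2q$ columns of the underlying Vandermonde matrix are independent modulo $p$. Keeping low-degree nodes exactly is a familiar device in graph sketching [17].

At query time, define

$$R=\operatorname{diag}\Big(\sqrt{\max\{D_{ii},q\}/q}\Big),\qquad\kappa=\Delta/q,\qquad F=SR,\qquad H=RSR.$$

Then $I\preceq R^2\preceq\kappa I$, and consequently

$$\tau_k(F)\le\kappa\tau,\qquad\tau_k(H)\le\kappa^2\tau.\tag{4.1}$$

If $i$ and $j$ both have degree above $q$, then $H_{ij}=A_{ij}/q$. Thus $H-A/q$ is known exactly from the recovered rows. By linearity, **every stored sketch of $A$ yields the same sketch of $H$**. In particular, we know $F\Omega$, $F\Psi$ and $F\Xi$, since $F=R^{-1}H$.

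## 4.2 A Triangular Estimate

In effect, we hold products of $S$ with random vectors whose covariance we could not choose. Boullé and Townsend [18] study the two-pass randomised SVD with non-isotropic vectors. In one pass, the difficulty is that a two-sided reconstruction pays the factor $\kappa^2$ in (4.1).

We avoid this by symmetry. Each block of $S$ is estimated from whichever side has less noise, and $\kappa^2$ is paid only on one $2k\times2k$ block.

Put $r_j=2^jk$, and let $\ell\ge2$ be the largest index with $C_0r_\ell\le q$. Let $p_1,\dots,p_n$ be an ordered basis of left singular vectors of $Y=F\Omega$. For $1\le j\le\ell$, let $Q_j$ project onto the first $r_j$ of them.

**Lemma 3** (Nested Subspaces)**.** *With probability at least $0.99$, for all $1\le j\le\ell$,*

$$\|(I-Q_j)F\|_2^2\le8\kappa\tau/r_j,\qquad\|(I-Q_j)F\|_F^2\le5\kappa\tau.$$

*Proof.* Put $\mu=\kappa\tau/r_\ell$, $K=FF^\top+\mu I$ and $X=F^\top(K^+)^{1/2}$. By (4.1), $\|X\|_2\le1$ and $\|X\|_F^2\le k+r_\ell$, also when $\tau=0$. Fact 3 with $r=r_\ell$ gives $-K/2\preceq YY^\top-FF^\top\preceq K/2$. Hence

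$$\|(I-Q_j)F\|_2^2\le2\sigma_{r_j+1}(Y)^2+\mu\le3\sigma_{r_j+1}(F)^2+2\mu\le8\kappa\tau/r_j,$$

where we used $\sigma_{r_j+1}(F)^2\le\kappa\tau/(r_j-k)\le2\kappa\tau/r_j$. Finally, $\|(I-Q_j)F\|_F^2\le k\|(I-Q_j)F\|_2^2+\tau_k(F)\le5\kappa\tau$. □

With $\Pi_j=Q_{j+1}-Q_j$, define the linear map

$$\mathcal T(X)=(I-Q_1)XQ_1+Q_1X^\top(I-Q_1)+\sum_{j=1}^{\ell-1}\Big[(I-Q_j)X\Pi_j+\Pi_jX^\top(I-Q_{j+1})\Big].$$

Since $S$ is symmetric, the sum telescopes to give

$$S=Q_1SQ_1+\mathcal T(S)+(I-Q_\ell)S(I-Q_\ell).\tag{4.2}$$

For the middle term, we use the unbiased estimate $\check S=F\Psi\Psi^\top R^{-1}$.

For the first term, put $X_{ij}=R^{-1}p_ip_j^\top R^{-1}$ for $i,j\le2k$, so that $p_i^\top Sp_j=\langle H,X_{ij}\rangle$. We estimate this number by

$$c_{ij}=\langle\widehat H,X_{ij}\rangle+\langle\Gamma H-\Gamma\widehat H,\ \Gamma X_{ij}\rangle.$$

Here $\widehat H$ comes from Fact 4 and serves as a control variate, as in Hutch++ [19]. Our estimate of $S$ is

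$$\widetilde S=\operatorname{sym}\Big(\sum_{i,j\le2k}c_{ij}p_ip_j^\top+\mathcal T(\check S)\Big).\tag{4.3}$$

**Lemma 4** (Triangular Estimate)**.** *For an absolute constant $C_1\ge4C_0$, with probability at least $0.96$,*

$$\|\widetilde S-S\|_{(k)}^2\le\eta\tau,\qquad\text{where }\ \eta:=C_1\Big(\frac{\ell k\kappa}q+\frac{k^2\kappa^2}{nq}\Big).$$

*Proof.* Condition on an $\Omega$ satisfying Lemma 3. We bound the errors in the three terms of (4.2).

*First term.* We have $\|X_{ij}\|_F\le1$. By Facts 4 and 5, (4.1) and Markov's inequality, with probability at least $0.98$,

$$\sum_{i,j\le2k}(c_{ij}-p_i^\top Sp_j)^2\le Ck^2\kappa^2\tau/(nq).$$

*Middle term.* For $j<\ell$, apply Fact 3 with $r=r_{j+1}$, $X=F^\top(I-Q_j)$ and $X'=R^{-1}Q_{j+1}$. Here $\rho_r(X)^2\le11\kappa\tau/r_j$ and $\rho_r(X')^2\le2$. The factor $r_j$ cancels, leaving

$$\|(I-Q_j)(\check S-S)Q_{j+1}\|_2^2\le C\kappa\tau/q.$$

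The failure probabilities sum to at most $0.01$. Every summand of $\mathcal T(\check S-S)$ is a compression of one of these matrices or of its transpose. As the $\Pi_j$ are mutually orthogonal, $\|\sum_jX_j\Pi_j\|_2^2\le\sum_j\|X_j\Pi_j\|_2^2$ for any matrices $X_j$. Therefore $\|\mathcal T(\check S-S)\|_2^2\le C\ell\kappa\tau/q$.

*Last term.* Since $S=FR^{-1}$ and $r_\ell>q/(2C_0)$, its squared spectral norm is at most $\|(I-Q_\ell)F\|_2^2\le C\kappa\tau/q$.

Add the three bounds in the norm $\|\cdot\|_{(k)}$. Symmetrisation does not increase the error. □

## 4.3 Offline Truncation

For small $\eta$, inequality (2.3) only bounds the excess squared error of $[\widetilde S]_k$ by $O(\sqrt\eta\,\tau)$. Matching the lower bound requires $O(\eta\tau)$. We obtain this from the unused sketch $F\Xi$ and the following lemma, which needs no spectral gap.

**Lemma 5** (Stable Truncation)**.** *Let $W$ be symmetric of order $r>k$, with $\tau_k(W)\le\tau$. There is an orthogonal projector $Q$ of rank $m\ge k$, depending only on $W$ and $k$, with the following property. If $N$ is symmetric, $\|QNQ\|_{(k)}\le\nu\sqrt m$ and $\|N\|_{(k)}\le\nu\sqrt r$, then*

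$$e:=\|W-[W+N]_k\|_F^2-\tau_k(W)\le48\nu\sqrt{k\tau}+100\nu^2r.$$

*Proof.* Put $\sigma=\sigma_{k+1}(W)$. If $\sigma=0$, take $Q=I$ and use (2.3). Otherwise let $Q$ be the spectral projector for the eigenvalues of modulus at least $\sigma/2$. Then $m\le k+4\tau/\sigma^2$.

Write $W=[W]_k+W_1+W_2$, where $[W]_k+W_1=QWQ$ and $\|W_2\|_2\le\sigma/2$. Put

$$X=[W+N]_k-[W]_k,\qquad X_1=QXQ,\qquad X_2=X-X_1.$$

Then $\operatorname{rank}X_1\le2k$, $\operatorname{rank}X_2\le4k$ and $e=\|X\|_F^2-2\langle W_1+W_2,X\rangle$.

The matrix $[W]_k$ remains a best rank-$k$ approximation when $W_2$ is doubled. Hence $\|X\|_F^2-2\langle W_1+2W_2,X\rangle\ge0$. Subtracting this from $2e$ gives

$$2e\ge\|X_2\|_F^2+\big(\|X_1\|_F^2-2\langle W_1,X_1\rangle\big).$$

The bracket is nonnegative, because $[W]_k+X_1$ has rank at most $k$ and $[W]_k$ is optimal for $QWQ$. With $a=\|W_1\|_{(k)}$, inequality (2.1) now yields

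$$\|X_2\|_F\le\sqrt{2e},\qquad\|X_1\|_F\le2\sqrt2\,a+\sqrt{2e}.$$

Since $a\le\min\{\sqrt\tau,\sqrt k\,\sigma\}$, we have $a\sqrt m\le3\sqrt{k\tau}$. By (2.2) and (2.1),

$$e\le2\sqrt2\,\nu\sqrt m\,\|X_1\|_F+4\nu\sqrt r\,\|X_2\|_F\le24\nu\sqrt{k\tau}+10\nu\sqrt{re}.$$

The claim follows from $10\nu\sqrt{re}\le e/2+50\nu^2r$. □

**Algorithm 1: Offline Approximation**

1. Recover the rows of degree at most $q$, and form $\widetilde S$ by (4.3).
2. If $\eta\ge1$, return $[\widetilde S]_k$.
3. Put $r=2k+\lceil k/\eta\rceil$. Let $V\in\mathbb R^{n\times r}$ hold orthonormal eigenvectors of $\widetilde S$ for its $r$ eigenvalues of largest modulus.
4. Form $\widehat W=V^\top\widetilde SV+\operatorname{sym}\big(V^\top(F\Xi-\widetilde SR\Xi)\,\Xi^\top R^{-1}V\big)$.
5. Return $B=V[\widehat W]_kV^\top$.

## 4.4 Error and Complexity Analysis

*Proof of Theorem 4.* Section 4.1 gives the memory and update costs. Since $\ell\le\log_2(q/k)$, it suffices to prove $\|S-B\|_F^2\le(1+C\eta)\tau$. Condition on the event of Lemma 4, and write $E=S-\widetilde S$. If $\eta\ge1$, the claim follows from (2.3).

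Suppose that $\eta<1$. Then $r\le4k/\eta\le q/C_0$ and $\kappa/q\le\eta/k$. Put $W=V^\top SV$, $\Pi=VV^\top$ and $e=\|W-[\widehat W]_k\|_F^2-\tau_k(W)$. By Pythagoras,

$$\|S-B\|_F^2=\tau+\underbrace{\|S\|_{(k)}^2-\|W\|_{(k)}^2}_{\text{(I)}}+\underbrace{e}_{\text{(II)}}.$$

For (I), recall that $\|X\|_{(k)}^2$ is the maximum of $\|XO\|_F^2$ over matrices $O$ with $k$ orthonormal columns. Thus $\|X\|_{(k)}^2\le\|\Pi X\|_{(k)}^2+\|(I-\Pi)X\|_{(k)}^2$. Applying this to $S$ and then to $S\Pi$ gives $\text{(I)}\le2\|(I-\Pi)S\|_{(k)}^2$.

By Weyl's inequality,

$$\|(I-\Pi)S\|_{(k)}\le\sqrt k\,\sigma_{r+1}(\widetilde S)+\|E\|_{(k)}\le\sqrt k\,\sigma_{r-k+1}(S)+2\|E\|_{(k)}\le3\sqrt{\eta\tau},$$

since $\sigma_{r-k+1}(S)^2\le\tau/(r-2k)\le\eta\tau/k$. So $\text{(I)}\le18\eta\tau$.

For (II), observe that

$$N:=\widehat W-W=\operatorname{sym}\big(V^\top ER(\Xi\Xi^\top-I)R^{-1}V\big).$$

Let $O\in\mathbb R^{r\times m}$ have orthonormal columns and be independent of $\Xi$. Let $\Pi'$ project onto the row space of $O^\top V^\top E$, which has dimension at most $m$. By Fact 3 with rank parameter $m$, with probability at least $0.99$,

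$$\begin{aligned}\|O^\top NO\|_{(k)}&\le\|E\|_{(k)}\,\big\|\Pi'R(\Xi\Xi^\top-I)R^{-1}VO\big\|_2\\&\le C\sqrt{\eta\tau}\,\sqrt{m\kappa/q}\ \le\ \nu\sqrt m,\qquad\text{where }\nu=C\eta\sqrt{\tau/k}.\end{aligned}$$

Apply this to $O=I_r$ and to a basis for the range of the projector in Lemma 5. Both are independent of $\Xi$, and $\tau_k(W)\le\tau$. Lemma 5 and $r\le4k/\eta$ give $\text{(II)}\le C\eta\tau$. The total failure probability is at most $0.06$. □

*Proof of Theorem 1(ii).* Take

$$q=\Big\lceil C\Big(k+\sqrt{k\Delta\log n/\varepsilon}+\big(k^2\Delta^2/(n\varepsilon)\big)^{1/3}\Big)\Big\rceil.$$

If $q\le n$, use Theorem 4. Otherwise store $A$ in $O(n^2\log\Delta)$ bits and return $[S]_k$. □

*Proof of Corollary 1.* Theorem 4 with $q=4C_0k$ gives squared ratio $O(\Delta/k+\Delta^2/(nk))=O(\Delta^2/(nk))$.

Conversely, Theorem 1(i) forces $q_*=O(k\log n)$, which is below $n$ for large $n$. The third term of $q_*$ then gives $\varepsilon=\Omega(\Delta^2/(nk\log^3n))$. For simple graphs, the second term gives $\varepsilon=\Omega(n/(k\log^2n))$. □

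**Remark** (Computation)**.** The stored state consists of exact integers. Offline, we use Reed–Solomon decoding and polynomially many matrix operations and decompositions. We treat the latter in exact arithmetic.

# Chapter 5: Conclusion and Future Work

For $12\le k\le n\le\Delta$, we have determined the one-pass memory needed for relative-error approximation of the NAM to within a factor $O(\sqrt{\log n}\,\log\Delta)$, at every accuracy. For fixed rank and accuracy, degree normalisation raises the cost on simple graphs from nearly linear to about $n^{3/2}$. NetMF's truncated logarithm, for a fixed filter with $w_1>0$, raises it to $n^2$.

These are worst-case results. They are consistent with the additive bounds of [1] and with its favourable experiments on real networks. It remains to remove the logarithmic gap, to prove the lower bound for $2\le k\le11$, and to find the trade-off when $\Delta<n$ or when events arrive in random order.
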